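# Guarding Negation on Nowhere Dense Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negation in a database query is *guarded* if every negated condition concerns a single record. Bárány, ten Cate and Otto observed that benchmark SQL queries rarely use any other kind of negation, although they do use unguarded inequalities. We prove that Boolean queries on sparse data need no other kind, once a small index is available. Over any nowhere dense class of databases, every Boolean first-order query is equivalent to a query with guarded negation and inequalities over the database and finitely many index relations. These relations are first-order definable from the Gaifman graph and have almost linear size. A first-order query with free variables is equivalent to a Boolean combination of such queries.

It follows that every Boolean first-order query is computed on the class by one fixed non-recursive Datalog program with negation whose intermediate relations all have almost linear size. Among classes closed under deleting facts, this characterizes the nowhere dense ones. On every other such class, no fixed exponent bounds the intermediate relations for all Boolean first-order queries. This lower bound needs no complexity-theoretic assumption.

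## 1 Introduction

The expensive part of a first-order query is often its negation. A negated subquery must in general be evaluated for all combinations of values of its free variables, and these can far outnumber the records in the database. Bárány, ten Cate and Otto [3] studied the queries for which this cannot happen. Following [4], they call a negation *guarded* if the negated condition concerns values from a single record.

In the three SQL workloads examined in [3], 14 queries use negation, and only one of them uses unguarded negation. By contrast, 9 of the 19 queries with inequalities use an unguarded inequality. The language that matches this practice is GN-SQL(≠), which has guarded negation and unrestricted inequalities.

How much is lost by this restriction? Given a relation Book(AuthID, Title, Publisher), consider the question whether *there are two authors who have no publisher in common*. The negative condition concerns two authors who share no record, and the obvious plan builds a table of quadratic size. We show that on sparse databases such negations can always be removed from a Boolean query, provided that the rows of a small index may also serve as guards.

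Here *sparse* means *nowhere dense* [18]. This covers bounded degree, bounded treewidth, planarity and excluded minors. Grohe, Kreutzer and Siebertz [14] showed that Boolean first-order queries can be evaluated on such classes in almost linear time. Their algorithm recursively decomposes the given instance. Our result is a rewriting of the query, which is done once for the whole class and stays inside SQL.

**Outline and Main Results.** Section 2 recalls guarded negation and nowhere denseness, and defines query plans.

In Section 3 we define the index. Its rows are tuples of pairwise *tied* elements, where two elements are tied if, roughly, no well-connected separator lies between them. We show that adding finitely many index relations to a nowhere dense class keeps it nowhere dense. In particular, these relations have almost linear size.

Section 4 contains the main theorem. On a nowhere dense class, every first-order query is a Boolean combination of guarded-negation queries with inequalities over the database and its index. For Boolean queries, and more generally for answer-guarded ones, a single such query suffices.

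In Section 5 we derive data-independent plans, built from multiway joins and anti-joins, whose intermediate relations have almost linear size. We also prove a converse for classes closed under deleting facts. If such a class is not nowhere dense, then for every $c$ some Boolean query has no plan with intermediate relations of size $O(|I|^c)$.

Section 6 compares these results with earlier work, and Section 7 discusses their limits. The longer proofs are given in full in the appendix.

## 2 Preliminaries

We fix a finite relational schema $\sigma$. An *instance* $I$ is a non-empty finite set of facts, and $|I|$ is the number of facts. Queries on instances are evaluated over the active domain. A *structure* has a non-empty domain and may be infinite. The *Gaifman graph* joins two distinct elements if they occur together in a $\sigma$-fact. Adjacency, paths and components refer to this graph unless we name another.

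**GNFO(≠).** The formulas of GNFO(≠) are generated by
$$\phi ::= R(\mathbf x)\mid x=y\mid x\neq y\mid \phi\land\phi\mid\phi\lor\phi\mid\exists x\,\phi\mid\alpha\land\neg\phi ,$$
where the guard $\alpha$ is a relational atom or an equality containing all free variables of $\phi$. An inequality is never a guard. Using the guard $x=x$, one can negate any formula with at most one free variable. The translation of GNFO into GN-SQL in [3] extends to inequalities by one more clause, so we work with formulas throughout.

A first-order query is *answer-guarded* if it has at most one free variable, or has the form $\alpha\land\psi$ for an atom $\alpha$ containing all its free variables.

**Nowhere Dense Classes.** An *$\ell$-subdivision* of a graph replaces its edges by internally disjoint paths of length at most $\ell$. Let $t:\mathbb N\to\{2,3,\dots\}$ be non-decreasing. A graph is *$t$-sparse* if for no $\ell$ does it contain an $\ell$-subdivision of $K_{t(\ell)}$ as a subgraph. A structure is $t$-sparse if its Gaifman graph is. A class is *nowhere dense* if, for some $t$, all its members are $t$-sparse.

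**Plans.** A *plan* is a finite sequence of view definitions, the last of which is the answer. Each view is defined by a formula $\exists\mathbf y\,\chi(\mathbf x,\mathbf y)$, where $\chi$ is quantifier-free over $\sigma$, equality and the earlier views. Equivalently, a plan is a non-recursive Datalog program with stratified negation and equality. Its *cost* on $I$ is the total number of tuples in its views. A quantity is *almost linear* on a class if it is $O(|I|^{1+\varepsilon})$ there for every $\varepsilon>0$.

**Known Results.** We use two properties of nowhere dense classes.

**Theorem 2.1** ([18]). *Let $\mathcal G$ be a nowhere dense class of finite graphs.*

1. *For every $\varepsilon>0$, the $m$-vertex subgraphs of members of $\mathcal G$ have $O(m^{1+\varepsilon})$ edges.*
2. *For every $r$ there is an $s$ such that the following holds for all $m$. Every sufficiently large vertex set in a member of $\mathcal G$ contains $m$ vertices that are pairwise at distance more than $r$ after at most $s$ other vertices have been deleted.*

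We also use the canonical Ramsey theorem [9]. Colour the pairs $i<j$ of a sufficiently large set with any number of colours. Then on some subset of prescribed size the colouring is constant, or is an injective function of $i$, of $j$, or of $(i,j)$. The same holds for pairs from a product of two sets (see [6]).

## 3 The Tie Index

Fix $t$, and put $k_n=n+t(2n)$.

**Definition 3.1 (Ties).** Two elements are *$(\ell,k)$-linked* if they are equal, adjacent, or joined by $k$ internally disjoint paths of length at most $\ell$.

A *cut* of a finite set $P$ of elements is a partition $(L,Z,R)$ of $P$, with empty parts allowed, that has no edge between $L$ and $R$. It *separates* two elements if one lies in $L$ and the other in $R$. It is *$n$-thick* if, whenever a path of length $\ell$ has its two ends in $Z$ and its interior in $L$, these ends are $(\ell,k_n)$-linked in the whole graph.

For $n\ge2$, elements $u,v$ are *$n$-tied* if some set $P\ni u,v$ of at most $n$ elements has no $n$-thick cut separating them. We call $P$ a *witness*. The $n$-ary relation $\mathrm{Tie}_n$ consists of the tuples whose entries are pairwise $n$-tied. The *index* is the family of relations $\mathrm{Tie}_n$.

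An $n$-thick cut is $n'$-thick for all $n'\le n$, and it stays so when restricted to a subset. Hence $n$-tied elements are also $(n+1)$-tied. Equal or adjacent elements are always $n$-tied. In a forest there are no other ties, whereas in a graph that is a cycle of length at most $n$, all elements are $n$-tied.

**Lemma 3.2.** *Let $\ell\geq 1$. In a $t$-sparse graph:*

1. *no $t(\ell)$ distinct vertices are pairwise $(\ell,\ell\,t(\ell)^2)$-linked;*
2. *any two $(\ell,t(2\ell))$-linked vertices are $n$-tied, for an $n$ that depends only on $t$ and $\ell$.*

*Proof.* (1) Otherwise, join the pairs one at a time, each by an edge or by a path whose interior avoids the given vertices and the earlier paths. Fewer than $\ell\,t(\ell)^2$ vertices must be avoided, so this succeeds. It produces a forbidden subdivision.

(2) We may assume that the vertices $u,v$ are joined by $t(2\ell)$ internally disjoint paths of length at most $\ell$. Let $P$ be the vertex set of these paths. Suppose that an $n$-thick cut of $P$ separates $u$ and $v$, say with $u\in L$. On each path, the first vertex outside $L$ is an inner vertex and lies in $Z$. Any two of these $t(2\ell)$ vertices are joined through $u$ by a path of length at most $2\ell$ with interior in $L$. So they are pairwise $(2\ell,k_n)$-linked, which contradicts (1) when $n$ is large. ∎

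**Theorem 3.3.** *For every $n$, the graphs of $n$-tied pairs of the $t$-sparse instances form a nowhere dense class. In particular, $\mathrm{Tie}_n$ has almost linear size on $t$-sparse instances.*

The proof is in Appendix A.1.

## 4 Expressive Completeness

Let $\mathcal L$ be GNFO(≠) over $\sigma\cup\{\mathrm{Tie}_2,\mathrm{Tie}_3,\dots\}$. Each formula of $\mathcal L$ mentions only finitely many index relations.

**Theorem 4.1.** *On $t$-sparse structures, finite or infinite, every first-order query is equivalent to a Boolean combination of $\mathcal L$-formulas. Every answer-guarded first-order query is equivalent to a single $\mathcal L$-formula. If $t$ is computable, so are these translations.*

Let $T$ be the first-order theory which says that the Gaifman graph is $t$-sparse and that each $\mathrm{Tie}_n$ is as in Definition 3.1. The theorem rests on the following proposition, proved in Appendix A.2.

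**Proposition 4.2.** *If two tuples in models of $T$ satisfy the same $\mathcal L$-formulas, then they satisfy the same first-order formulas.*

The idea is as follows. In a model of $T$, the ties of all levels together form a chordal graph. Every finite configuration is therefore covered by a tree of pieces on which negation is available, and each piece can be copied exactly into the other model. The danger is that copies of different pieces become connected by short paths, which no guarded negation forbids. Sparseness lets us move each new piece away from the earlier ones.

*Proof of Theorem 4.1.* By compactness, a formula whose truth in models of $T$ is determined by a set of formulas is $T$-equivalent to a Boolean combination of them. So the first claim follows from Proposition 4.2.

For an answer-guarded query, put the Boolean combination into disjunctive normal form. Then guard each outer negation by the guard of the query, or by $x=x$.

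If $t$ is computable, then $T$ is recursively axiomatized, and the translation can be found by enumerating proofs from $T$. ∎

The theorem yields a form of quantifier reduction for nowhere dense classes.

**Corollary 4.3.** *Let $\mathcal C$ be a nowhere dense class of instances and $\phi(\mathbf x)$ a first-order query. One can add finitely many first-order definable relations so that the expanded class is still nowhere dense, and $\phi$ is equivalent on it to a Boolean combination of conjunctive queries with inequalities.*

*Proof.* Apply Theorem 4.1. Add the index relations that occur, and one relation for each subformula $\alpha\land\neg\psi$. For some $n$, every tuple of every relation is pairwise $n$-tied, so Theorem 3.3 applies. ∎

## 5 Query Plans

**Theorem 5.1.** *On a nowhere dense class of instances, every answer-guarded first-order query has a plan of almost linear cost.*

*Proof.* Take the $\mathcal L$-formula given by Theorem 4.1. The plan starts with a view for adjacency. For each $\mathrm{Tie}_n$ that occurs, it continues with the following views.

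- The $(\ell,k_n)$-linked pairs, for each $\ell\le n$. These are defined by unions of conjunctive queries with inequalities.
- The $n$-tied pairs. The definition guesses a witness and checks a quantifier-free condition on equalities, adjacencies and links.
- The relation $\mathrm{Tie}_n$, which is a join of $n$-tied pairs.

Then, working from the inside out, the plan has a view for $\alpha\land\psi$ for each subformula $\alpha\land\neg\psi$. That subformula thereby becomes a conjunction of an atom and a negated atom. The last view is the query itself.

Since $k_n\ge t(2\ell)$, Lemma 3.2(2) applies to the link views. Hence there is an $n'$ such that every tuple of every view is pairwise $n'$-tied. The bound follows from Theorem 3.3. ∎

For classes closed under deleting facts, nowhere denseness is exactly what is needed.

**Theorem 5.2.** *Let $\mathcal C$ be a class of instances that is closed under deleting facts. The following are equivalent.*

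1. *$\mathcal C$ is nowhere dense.*
2. *Every Boolean first-order query has a plan of almost linear cost on $\mathcal C$.*
3. *There is a $c$ such that every Boolean first-order query has a plan of cost $O(|I|^c)$ on $\mathcal C$.*

Theorem 5.1 gives (1)⇒(2), and (2)⇒(3) is trivial. Appendix A.3 proves (3)⇒(1).

It follows that a different index would not extend Theorem 4.1 to any further class closed under deleting facts, as long as its relations are computed by plans of cost $O(|I|^c)$ for a fixed $c$. Indeed, the proof of Theorem 5.1 would then give (3).

**Running Time.** The cost of a plan ignores the work inside a single view definition. For the plans of Theorem 5.1, that work can be done by older methods for existential queries.

The instances together with their views form a nowhere dense class. So for every $p$ and $\varepsilon$, one can colour the elements in time $O(|I|^{1+\varepsilon})$ with $O(|I|^\varepsilon)$ colours such that any $p$ colours induce a substructure of bounded treewidth [18]. On such a substructure, a fixed query can be evaluated in time linear in its input and output [11]. A view defined with $p$ variables is the union of its values on these substructures, and the view itself is almost linear. This gives another proof of the non-uniform theorem of [14].

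## 6 Relationships with Existing Results

For classes of *bounded expansion*, Dvořák, Král' and Thomas [8] eliminate quantifiers using auxiliary colours and unary functions that are computed from each instance. Grobler et al. [13] showed that no such elimination exists for nowhere dense classes in general. Corollary 4.3 avoids this obstacle by keeping one block of existential quantifiers and allowing relations of higher arity. Our auxiliary relations are definable, so they involve no choice of an order or a colouring.

Gajarský et al. [12] proved that quantifier alternation can be bounded on a subgraph-closed class exactly when the class has bounded tree rank. This already fails for forests. Theorem 4.1 leaves the depth of negation unbounded and restricts the tuples to which negation is applied.

The algorithm of [14] has recently been simplified [15] and extended to counting [5]. Fixed-parameter tractability is now known for all monadically dependent graph classes [7]. These results concern algorithms, whereas Theorems 4.1 and 5.1 give an equivalent query.

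Theorem 5.2 is an unconditional counterpart, for plans, of the conditional hardness of query evaluation beyond nowhere dense classes [6, 14]. Its proof starts with a Ramsey argument like that of Braunfeld et al. [6]. An earlier gap theorem for intermediate results is due to Leinders and Van den Bussche [17]: over all instances, a relational algebra expression is either linear or at least quadratic.

Several ingredients of Proposition 4.2 have precedents. The index supplies clique guards, in the sense of [4], for the graph of ties. Maps that preserve guarded-negation formulas between saturated structures are used in [2]. Otto [19] analyses first-order logic on nearly acyclic hypergraphs, but he first replaces the structure by a cover, which is sound only for bisimulation-invariant queries. The model theory of infinite $t$-sparse graphs goes back to Podewski and Ziegler [20] (see also [1]), and Ivanov [16] described independence in them by separation over algebraically closed sets. Lemmas A.3 and A.4 are analogues of Ivanov's result for maps that preserve only $\mathcal L$.

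## 7 Discussion

**Inequalities.** They cannot be dropped from Theorem 4.1. Without them, the instances $\{P(a)\}$ and $\{P(a),P(b)\}$ are indistinguishable even with the index, because $a$ and $b$ are not tied.

**The Index.** It cannot be dropped either, at least if infinite structures are admitted. Start from an edge, and repeatedly attach infinitely many new copies of $K_4$ to every edge. Build a second graph in the same way, but attach triangles as well. Both graphs have treewidth 3.

Any oriented edge of either graph can be sent to any oriented edge of the other by an injective homomorphism. By induction on formulas, these maps preserve GNFO(≠), so the graphs satisfy the same GNFO(≠)-sentences. Yet only the second has a triangle that lies in no $K_4$.

**Complexity of the Translation.** Our proof uses compactness and gives no explicit bound on the size of the rewriting or on the arity of the index relations it uses. We leave such bounds open. The rewriting also does not make containment decidable, since containment is undecidable for GN-SQL(≠) [3].

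## Appendix A: Missing Proofs

### A.1 Proof of Theorem 3.3

Suppose that, for some $\ell$ and arbitrarily large $m$, the graph of $n$-tied pairs of a finite $t$-sparse graph $G$ contains an $\ell$-subdivision of $K_m$. Let $u_1,\dots,u_m$ be its branch vertices and $Q_{ij}$ its paths, for $i<j$. Let $\mathbf p_{ij}$ list, without repetition, first the vertices of $Q_{ij}$ in order, and then the other vertices of one witness for each edge of $Q_{ij}$. This tuple has at most $\ell n$ entries.

By Ramsey's theorem and its canonical version, we may assume the following, with $m$ still arbitrarily large.

- All $Q_{ij}$ have the same length, and so do all $\mathbf p_{ij}$.
- The position-wise maps between the $\mathbf p_{ij}$ are isomorphisms of induced subgraphs of $G$.
- At each position, the entry is constant, or is an injective function of $i$, of $j$, or of $(i,j)$.

At a given non-constant position, a vertex occurs only for pairs that share an index. Consequently:

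(∗) For every vertex set $S$, one can discard at most $|S|\ell n$ indices so that, for all remaining $i<j$, the non-constant entries of $\mathbf p_{ij}$ avoid $S$.

Let $Z$ be the set of constant entries. It is disjoint from each $Q_{ij}$. Fix $i<j$, let $L$ be the component of $u_i$ in $G[\mathbf p_{ij}]-Z$, and let $R$ consist of the other non-constant entries.

The cut $(L,Z,R)$ is $n$-thick. Indeed, a path with ends in $Z$ and interior in $L$ has a counterpart with the same ends in every $\mathbf p_{i'j'}$. For large $m$, (∗) lets us choose $k_n$ counterparts with disjoint interiors.

The cut restricts to an $n$-thick cut of each chosen witness, so no edge of $Q_{ij}$ joins $L$ to $R$. Hence $u_j\in L$. Thus $u_i$ and $u_j$ are joined in $G$ by a path of length less than $\ell n$ that consists of non-constant entries of $\mathbf p_{ij}$.

Now apply Theorem 2.1(2) to the finite $t$-sparse graphs, with $r=\ell n$. For large $m$, it gives a set $S$ of at most $s$ vertices and $s\ell n+2$ branch vertices that are pairwise at distance more than $r$ in $G-S$. By (∗), one of the paths just found joins two of them and avoids $S$. This is a contradiction.

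For the size bound, Theorem 2.1(1) lets us order the elements so that each is $n$-tied to only $O(|I|^\varepsilon)$ later ones. Counting the tuples of $\mathrm{Tie}_n$ by their earliest element gives $O(|I|^{1+n\varepsilon})$. ∎

### A.2 Proof of Proposition 4.2

By passing to elementary extensions, we may assume that all models are $\omega_1$-saturated models of $T$. Two elements are *tied* if they are $n$-tied for some $n$, and a set is tied if its elements are pairwise tied. The elements of any fact form a tied set. Conversely, every non-empty finite tied set is listed by some $\mathrm{Tie}_n$-fact.

**Morphisms.** A *morphism* is a map from a countable subset of a model into a model that preserves the truth of all $\mathcal L$-formulas, including sentences. Morphisms are injective, and they preserve adjacency and ties. A morphism is *reversible* if its inverse is a morphism. We use two facts throughout.

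- A morphism extends to any countable superset of its domain. This follows from saturation, because $\mathcal L$ is closed under $\land$ and $\exists$.
- An $\mathcal L$-formula that is true at $\mathbf a$ has a finite *support* $P\supseteq\mathbf a$. This means that its truth at $\mathbf a$ is preserved by every injection of $P$ into a model that is a morphism on each tied subset of $P$.

For the second fact, note that the formula is built by $\land$, $\lor$ and $\exists$ from inequalities, atoms and guarded negations. Let $P$ consist of $\mathbf a$ and values for these outer quantifiers.

**Closure.** For a countable set $A$, let $\mathrm{cl}(A)$ be the union of all finite sets defined by $\mathcal L$-formulas with parameters in $A$. It is countable. Call $A$ *closed* if $\mathrm{cl}(A)=A$.

**Lemma A.1.** *The set $\mathrm{cl}(A)$ is closed. If a morphism $f$ with domain $\mathrm{cl}(A)$ is reversible on $A$, then it is reversible, and its image is $\mathrm{cl}(f(A))$.*

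*Proof.* We use the familiar census trick. Let $\beta(\mathbf y)$ and $\gamma(\mathbf y)$ be $\mathcal L$-formulas over $A$. Suppose that $\beta$ has finitely many solutions, of which $m$ satisfy $\gamma$. Let $\beta-\gamma$ be the $\mathcal L$-formula
$$\text{“}\beta(\mathbf y)\text{, and }\beta\land\gamma\text{ has }m\text{ distinct solutions that differ from }\mathbf y\text{”.}$$
It defines $\beta\land\neg\gamma$. A morphism that is reversible on $A$ preserves, in both directions, every statement that an $\mathcal L$-formula has at least a given number of solutions. So $\beta-\gamma$ also defines $\beta\land\neg\gamma$ over the image of $A$.

Every tuple $\mathbf b$ from $\mathrm{cl}(A)$ satisfies such a $\beta$. Suppose that $c$ is one of exactly $e$ solutions of an $\mathcal L$-formula $\psi(x,\mathbf b)$. Let $\gamma(\mathbf y)$ say that $\psi(x,\mathbf y)$ has more than $e$ solutions. Then $\exists\mathbf y\,(\psi\land(\beta-\gamma))$ defines over $A$ a finite set containing $c$. Hence $\mathrm{cl}(A)$ is closed.

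If an $\mathcal L$-formula $\gamma$ fails at $\mathbf b$, then $\beta-\gamma$ holds at $\mathbf b$ and hence at $f(\mathbf b)$. So $\gamma$ fails at $f(\mathbf b)$, and $f$ is reversible. Finally, the finite $\mathcal L$-definable sets over $A$ and over $f(A)$ correspond and have equal sizes, so $f$ maps the former onto the latter. ∎

In particular, a reversible morphism maps closed subsets of its domain onto closed sets. Call a set *anchored* if it is contained in $\mathrm{cl}(K)$ for some countable tied set $K$.

**Lemma A.2.** *A morphism with anchored domain is reversible and has anchored image.*

*Proof.* Extend the morphism to $\mathrm{cl}(K)$. It is reversible on $K$, because sentences can be negated in $\mathcal L$, and every non-empty finite tuple from $K$ has a guard $\mathrm{Tie}_n$. Now apply Lemma A.1. ∎

**Moving Tuples.** For the next two lemmas, fix a closed set $S$ in a model $M$. A *copy* of a tuple is its image under a morphism into $M$ that fixes $S$ pointwise. Copies of tuples outside $S$ lie outside $S$. The case $r=0$ below is a variant of Neumann's separation lemma for permutation groups.

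**Lemma A.3.** *Let $\mathbf c$ be a finite tuple and $Y$ a finite set, both disjoint from $S$. For every $r\ge0$, some copy of $\mathbf c$ has distance more than $r$ from $Y$ in $M-S$.*

*Proof.* We use induction on $r$, for all $\mathbf c$ and $Y$ at once.

*The case $r=0$.* Choose a maximal set $E$ of positions for which there is an infinite sequence of copies of $\mathbf c$ whose entries at each position of $E$ are pairwise distinct. If $E$ contains all positions, then almost all members of the sequence avoid $Y$.

Otherwise take a position $a\notin E$. By maximality, the sequence has only finitely many values at $a$, so we may assume that it has a constant value $w$ there. Since $w\notin\mathrm{cl}(S)$, saturation gives infinitely many distinct copies $w_0,w_1,\dots$ of $w$. For each $i$, extend the morphism sending $w$ to $w_i$ to the whole sequence. From the $i$-th image sequence, choose a member that differs from all previously chosen members at each position of $E$. The chosen members are pairwise distinct at each position of $E\cup\{a\}$, a contradiction.

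*The step from $r-1$ to $r$.* Suppose that every copy of $\mathbf c$ is within distance $r$ of $Y$ in $M-S$.

Given $m$ pairwise disjoint copies of $\mathbf c$, a *fan* consists of a position $a$, a centre outside the copies, and $m$ paths in $M-S$ of length at most $r$. The paths lead from the $a$-th entries of the copies to the centre and meet only there. A *$(j,m)$-configuration* consists of $m$ disjoint copies and $j$ fans which, apart from their starting points, avoid the copies and each other.

We show by induction on $j$ that $(j,m)$-configurations exist for all $m\geq 2$. For $j=0$, this follows from the case $r=0$.

Now take a $(j,m')$-configuration with $m'>|\mathbf c|\,|Y|\,m^r$. By the lemma for $r-1$, we may replace it by a copy at distance at least $r$ from $Y$ in $M-S$. Each of its $m'$ copies of $\mathbf c$ then has an entry at distance exactly $r$ from $Y$. More than $m^r$ of these entries have the same position and are at distance $r$ from the same $y\in Y$.

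Take a tree of shortest paths in $M-S$ from $y$ to these entries. It has depth $r$. Its non-leaf nodes are at distance less than $r$ from $Y$, so they lie outside the configuration. Some node has at least $m$ children. Keep $m$ copies whose chosen entries lie below different children. The paths to that node form a new fan, and we have a $(j+1,m)$-configuration.

In a $(|\mathbf c|m,m)$-configuration, $m$ of the fans use the same position, and they form an $r$-subdivision of $K_{m,m}$. For $m=t(2r)^2$, this contains a $2r$-subdivision of $K_{t(2r)}$, a contradiction. ∎

For a component $D$ of $M-S$, let $\partial D\subseteq S$ be the set of its neighbours.

**Lemma A.4.**

1. *If a path has its ends in $S$ and a non-empty interior outside $S$, then there are infinitely many internally disjoint such paths with the same ends and length. Hence every $\partial D$ is tied.*
2. *An element that is tied to an element of $D$ lies in $D\cup\partial D$.*
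3. *If $W\supseteq S$ is anchored and $Y$ is countable, there is a morphism $g:W\to M$ fixing $S$ such that no component of $M-S$ meets both $g(W)$ and $Y$.*

*Proof.* (1) Apply Lemma A.3 with $r=0$ repeatedly to the interior. The last claim follows by Lemma 3.2(2).

(2) For every finite $P$, the partition into $P\cap D$, $P\cap\partial D$ and the rest is a cut. By (1), it is $n$-thick for all $n$.

(3) For $c\in W\setminus S$, let $S(c,r)$ be the set of elements at which a path of length at most $r$ from $c$ can first enter $S$. By (1), its elements are pairwise $(2r,k)$-linked for all $k$. So it is finite, by Lemma 3.2(1).

Every morphism $g$ on $W$ that fixes $S$ is reversible, by Lemma A.2. Extending $g^{-1}$ shows that a path of length at most $r$ from $g(c)$ can also first enter $S$ only in $S(c,r)$. So the requirement on $g$ is equivalent to the following first-order conditions, for all $c\in W\setminus S$, $y\in Y\setminus S$ and $r$:
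$$\text{no path of length at most } r \text{ from } g(c) \text{ to } y \text{ avoids } S(c,r).$$
By Lemma A.3 and extension, any finitely many of these conditions are met by some morphism on $W$ fixing $S$. By saturation, they can all be met at once. ∎

**Trees of Anchored Sets.** For a closed set $A$, let $\Theta_A$ be the graph that joins two distinct elements if they are tied or both lie in $A$.

**Lemma A.5.** *The graph $\Theta_A$ is chordal, and each of its cliques is tied or contained in $A$.*

*Proof.* If a clique meets a component $D$ of $M-A$, then its elements in $A$ lie in $\partial D$. So the clique is tied, by Lemma A.4.

Suppose that $Q$ is a chordless cycle of length at least 4. We first show that all its edges are ties. If two consecutive vertices lie in $A$, then no other vertex does. The others form a path of ties, so they lie in one component $D$ of $M-A$. The two vertices then lie in $\partial D$ and are tied.

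Let $u,v$ be distinct non-consecutive vertices of $Q$, and let $P$ be the union of one witness for each edge of $Q$. Since $u,v$ are not tied, and $P$ has finitely many cuts, some cut $(L,Z,R)$ of $P$ separates them and is $n$-thick for all $n$. Say $u\in L$.

Shrink $L$ to the component of $u$ in the Gaifman graph restricted to $L$. Shrink $Z$ to the neighbours of that component in $P$, and put everything else into $R$. The cut keeps both properties, and now $Z$ is tied, by Lemma 3.2(2).

No edge of $Q$ joins $L$ to $R$, since the cut restricts to its witness. So each of the two arcs of $Q$ from $u$ to $v$ has an inner vertex in $Z$. These two vertices give a chord. ∎

**Lemma A.6.** *Let $A$ be closed and $X$ finite. There are closed sets $W_0=A,W_1,\dots,W_m$, with $W_1,\dots,W_m$ anchored, such that:*

1. *every anchored subset of $X$, and in particular every singleton, lies in some $W_j$;*
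2. *for each $j\ge1$ there is a $p(j)<j$ with $X\cap W_j\cap(W_0\cup\dots\cup W_{j-1})\subseteq W_{p(j)}$.*

*Proof.* Call $E\subseteq X$ *small* if it is anchored or contained in $A$. For each small $E$, fix a finite clique $K_E$ of $\Theta_A$ with $E\subseteq\mathrm{cl}(K_E)$. For each $x\in E$, fix an $\mathcal L$-formula $\psi_{x,E}$ over $K_E$ that has finitely many solutions, among them $x$. Let $P$ be a finite set containing $X$, all $K_E$, and a support for each $\psi_{x,E}$ at $x$ and its parameters.

*Claim.* If $x\in E$, and $Z\subseteq P$ meets every path from $x$ to $K_E$ in $\Theta_A[P]$, then $x\in\mathrm{cl}(Z)$.

Suppose not. Let $L$ be the component of $x$ in $\Theta_A[P]-Z$. It is disjoint from $K_E$. By Lemma A.3, some morphism $g$ fixes $\mathrm{cl}(Z)$ and maps $L\setminus\mathrm{cl}(Z)$ outside $P$ and outside the solutions of $\psi_{x,E}$.

Consider the map on $P$ that is $g$ on $L$ and the identity elsewhere. It is injective. It is a morphism on each tied subset of $P$, because such a subset lies in $L\cup Z$ or avoids $L$. It also fixes $K_E$. So $g(x)$ is a solution of $\psi_{x,E}$, a contradiction. This proves the claim.

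The finite chordal graph $\Theta_A[P]$ has a tree decomposition whose bags $B_s$ are cliques. Choose nodes $s_x$ with $x\in B_{s_x}$ and $s_E$ with $K_E\subseteq B_{s_E}$. Let $X_s$ be the set of those $x\in X$ for which $s$ lies on the tree path from $s_x$ to $s_E$, for some small $E\ni x$.

By the claim, $X_s\subseteq\mathrm{cl}(B_s)$. So $X_s$ is small, by Lemma A.5. Each $x$ occurs in the sets $X_s$ of a connected set of nodes, and each small $E$ is contained in $X_{s_E}$.

Repeatedly contract tree edges whose two sets are comparable, keeping the larger set. This leaves a tree decomposition whose bags are exactly the maximal small sets. For such a set $E$ we have $X\cap\mathrm{cl}(E)=E$, since $X\cap\mathrm{cl}(E)$ is again small.

Root the tree at a bag containing $X\cap A$. If that bag is larger than $X\cap A$, add $X\cap A$ as a new root above it. List the bags as $E_0=X\cap A,E_1,\dots,E_m$, with parents before children. The bags $E_1,\dots,E_m$ are not contained in $A$, so they are anchored. Put $W_j=\mathrm{cl}(E_j)$ for $j\ge1$, and let $p(j)$ be the parent of $j$. Then $X\cap W_j=E_j$ for all $j$, which gives (1) and (2). ∎

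**Back and Forth.** Reversible morphisms are partial isomorphisms. By the next lemma and symmetry, those with finite domain form a back-and-forth system. They therefore preserve all first-order formulas, which proves Proposition 4.2.

**Lemma A.7.** *Let $f$ be a reversible morphism from a finite set $A_0\subseteq M$ into $N$, and let $c\in M$. Then $f$ extends to a reversible morphism defined at $c$.*

*Proof.* Let $M_0$ be a countable elementary substructure of $M$ containing $A_0$ and $c$. It is closed. We first find a map $h:M_0\to N$ that extends $f$ and has the following properties.

- **(H1)** The map $h$ is injective and is a morphism on every finite anchored set.
- **(H2)** If $h(u)$ and $h(v)$ are tied, so are $u$ and $v$.
- **(H3)** Let $U\subseteq M_0$ be finite and $u,v\in M_0\setminus U$. If some path of length at most $\ell$ from $h(u)$ to $h(v)$ avoids $h(U)$, then some path of length at most $\ell$ from $u$ to $v$ avoids $U$.

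These amount to a countable set of first-order conditions on the values of $h$. By saturation, it suffices to meet the conditions that concern a finite set $X$ with $A_0\subseteq X\subseteq M_0$.

*Step 1: constructing $h$ on $X$.* Apply Lemma A.6 to $X$ and $A=\mathrm{cl}(A_0)$. By Lemma A.1, $f$ extends to a reversible morphism $h_0$ on $W_0=A$. We define reversible morphisms $h_j:W_j\to N$ in turn. Write $W'_j=h_j(W_j)$ and $F_j=W'_0\cup\dots\cup W'_j$.

For $j\ge1$, the set $S_j=W_j\cap W_{p(j)}$ is closed, and so is $S'_j=h_{p(j)}(S_j)$. Extend the restriction of $h_{p(j)}$ to $S_j$ to a morphism $h_j$ on $W_j$. By Lemma A.2, it is reversible and has anchored image. After composing it with a morphism from Lemma A.4(3), we may assume that no component of $N-S'_j$ meets both $W'_j$ and $F_{j-1}$.

In particular, $W'_j\cap F_{j-1}=S'_j$. So the inverses of the $h_j$ combine to a function $\pi:F_m\to M$. By Lemma A.6(2), the $h_j$ agree on $X$ wherever they are defined, so they combine to a map $h$ on $X$. For $x\in X$, the only preimage of $x$ under $\pi$ is $h(x)$. Together with Lemma A.6(1), this gives (H1).

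We claim that *two elements of $F_j$ lie in a common $W'_i$ if they are tied, or are joined by a path with interior outside $F_j$.* This is trivial for $j=0$. For $j\geq1$, if both lie in $F_{j-1}$, use induction. Otherwise one of them lies in $W'_j\setminus S'_j$, in some component $D$ of $N-S'_j$. The other lies in $D\cup\partial D$, by Lemma A.4(2) or because the interior of the path avoids $S'_j$. Since $D$ avoids $F_{j-1}$, this other element lies in $W'_j$ too.

The claim gives (H2), since each $h_i$ is reversible.

For (H3), split the given path at its vertices in $F_m$. By the claim, the ends $a,a'$ of each segment lie in a common $W'_i$. Extend $h_i^{-1}$ to the interior of the segment. This gives a path of the same length from $\pi(a)$ to $\pi(a')$, with interior outside $W_i$. By Lemma A.4(1), we can choose this interior to avoid $X$. Also $\pi(a),\pi(a')\notin U$, because $a,a'\notin h(U)$. Concatenating these paths gives a walk of length at most $\ell$ from $u$ to $v$ that avoids $U$.

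From now on, $h$ is defined on all of $M_0$ and satisfies (H1)–(H3).

*Step 2: $h$ is a morphism.* An $\mathcal L$-formula that is true at a tuple from $M_0$ has a support inside $M_0$. Finite tied sets are anchored, so (H1) applies.

*Step 3: $h$ is reversible.* Let $D$ be a component of $N-h(M_0)$, and let $h(Z)$ be its set of neighbours. We show that $Z$ is tied. For distinct $u,v\in Z$, some path through $D$, of length $\ell$ say, joins $h(u)$ and $h(v)$. By (H3) and elementarity, for every finite $U\subseteq M_0\setminus\{u,v\}$ there is a path of length at most $\ell$ from $u$ to $v$ in $M_0\setminus U$. So $u,v$ are $(\ell,k)$-linked for all $k$, and hence tied.

Thus $S_D=\mathrm{cl}(Z)\subseteq M_0$ is anchored. So $h$ is reversible on $S_D$, and $h(S_D)$ is closed. Since $D$ is also a component of $N-h(S_D)$, Lemma A.4(2) shows that every tied set meeting $D$ lies in $D\cup h(Z)$.

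Now let an $\mathcal L$-formula be true at $h(\mathbf u)$, with support $P$. We define $g:P\to M$. On $P\cap h(M_0)$, let $g=h^{-1}$. Then treat the components $D$ that meet $P$ one at a time. Extend the morphism $h^{-1}$ from $h(S_D)$ to $h(S_D)\cup(P\cap D)$. It sends $P\cap D$ outside $S_D$. By Lemma A.3, we can choose it so that the image of $P\cap D$ avoids all values of $g$ chosen so far. Use this map as $g$ on $P\cap D$.

The map $g$ is injective. By construction, it is a morphism on every tied subset of $P$ that meets some $D$. Any other tied subset of $P$ is the $h$-image of a tied set, by (H2), so $g$ is a morphism on it by Lemma A.2. Hence the formula is true at $g(h(\mathbf u))=\mathbf u$. ∎

### A.3 Proof of Theorem 5.2

Suppose that $\mathcal C$ is closed under deleting facts and is not nowhere dense. Given $c$, we construct a sentence that has no plan of cost $O(|I|^c)$ on $\mathcal C$.

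**A Template.** For some $\ell$ and all $m$, the Gaifman graph of some member of $\mathcal C$ contains an $\ell$-subdivision of $K_{m,m}$. Call the branch vertices on its two sides *rows* and *columns*, and refer to both as *indices*. For row $i$ and column $j$, choose one fact for each edge of the path between them. List the elements of these facts without repetition, beginning with the path.

By the bipartite Ramsey theorem and its canonical version, we may assume that these sets of facts are, position by position, copies of one instance $J$. We may also assume that each element of $J$ is of one of four kinds. Its image is constant, or is an injective function of $i$, of $j$, or of $(i,j)$. Accordingly we call it a *constant*, *row*, *column* or *cell* element, and name its images $a$, $(a,i)$, $(a,j)$ or $(a,i,j)$. The same $J$ and the same kinds work for arbitrarily large $m$.

We can further assume that different names denote different elements. Two different names for one element cannot occur in the same copy, so they involve two different rows or two different columns. Each name clashes in this way with boundedly many others. Hence there are $O(m)$ clashes that involve two indices and $O(m^2)$ that involve at least three. For fixed $m'$ and large $m$, a random choice of $m'$ rows and $m'$ columns contains no clash with positive probability.

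For any bipartite graph $B$, let $J[B]$ be the union of the copies of $J$, written with these names, over all edges $ij$ of $B$. If $B$ is finite and has an edge, then $J[B]$ is isomorphic to a member of $\mathcal C$.

Let $s$ be the number of elements of $J$. By construction, $J$ contains a path from a row element $\rho$ to a column element $\gamma$ whose interior consists of cell elements. Let $d$ be its length.

**Two Structures.** Fix an integer $k>\max(s,2c)$. Let $B^*$ be the countable random bipartite graph. It is homogeneous, and every sentence true in it holds in almost all bipartite graphs with $m$ rows and $m$ columns as $m\to\infty$ (cf. [10]). Fix distinct rows $i_1,\dots,i_k$, and obtain $B^-$ by deleting all their common neighbours. All degrees in $B^*$ and $B^-$ are infinite, and $J[B^-]$ is an induced substructure of $J[B^*]$.

Call an element *light* if its degree is less than $s$, and *heavy* otherwise. In both structures, an element is light exactly if each of its neighbours has only indices that it has itself. So lightness depends only on the underlying element of $J$, and all cell elements are light. Moreover, a copy of $J$ that contains a light element contains all its neighbours.

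Let $\delta(x,y)$ say that $x$ and $y$ are heavy and are joined by a path of length $d$ with light interior. Such a path lies in a single copy of $J$. Hence there is a relation $\Delta$ on $J$ such that, in both structures, $\delta$ holds exactly of the images of pairs from $\Delta$ within a single copy. The relation $\Delta$ contains $(\rho,\gamma)$ and involves no cell element.

Let $\phi$ be the following sentence:

> There are $x_1,\dots,x_k$ such that any $k-1$ of them have more than $sk$ common $\delta$-neighbours, but all $k$ together have at most $sk$.

This holds in $J[B^-]$ with $x_q=(\rho,i_q)$. Any $k-1$ of these elements have infinitely many common $\delta$-neighbours $(\gamma,j)$, while all $k$ have only constants in common.

The sentence fails in $J[B^*]$. Suppose that any $k-1$ of $x_1,\dots,x_k$ have more than $sk$ common $\delta$-neighbours. Then no $x_q$ is a cell element, so at most $k$ indices occur in $\mathbf x$. Hence, for each $r$, the $x_q$ with $q\ne r$ have a common $\delta$-neighbour $y_r$ whose index does not occur in $\mathbf x$.

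Since $k>s$, two of the $y_r$ come from the same element $a$ of $J$. By symmetry, say that $a$ is a column element. Every $x_q$ is a $\delta$-neighbour of one of these two. So $x_q$ is a constant or a row element, and its underlying element is $\Delta$-related to $a$. But then $(a,j)$ is a common $\delta$-neighbour of all $x_q$ for each of the infinitely many columns $j$ adjacent to all rows that occur in $\mathbf x$.

**No Cheap Plan.** Suppose that a plan computes $\phi$ on $\mathcal C$ at cost $O(|I|^c)$. The structure $J[B]$ is uniformly first-order interpretable in $B$, so agreement of the plan with $\phi$ on $J[B]$ is a first-order property of $B$. It holds for every finite $B$ with an edge, including every such graph obtained by deleting the common neighbours of $k$ rows. Hence the plan also computes $\phi$ on $J[B^*]$ and on $J[B^-]$.

Consider a tuple in some view on $J[B^*]$, and let $e$ be the number of distinct indices in it. By homogeneity, replacing these indices by any others of the same atomic type gives another tuple of the view. This is a first-order property of $B^*$, so it holds in almost all $B$ with $m$ rows and $m$ columns. Almost all such $B$ also have $\Omega(m^e)$ tuples of that atomic type. Since $|J[B]|=O(m^2)$, we get $e\le2c<k$.

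We now show, by induction along the plan, that each view on $J[B^-]$ is the restriction of the same view on $J[B^*]$. By the induction hypothesis, the quantifier-free part of its definition has the same truth value in both structures at tuples from $J[B^-]$. So it suffices to take a tuple $\mathbf a$ from $J[B^-]$ that is in the view on $J[B^*]$, and to move its existential witnesses into $J[B^-]$.

The tuple $\mathbf a$ has fewer than $k$ indices, so some $i_q$ is not among them. Fix the indices of $\mathbf a$. Using the extension property of $B^*$, map the other indices of the witnesses one at a time, preserving adjacency and non-adjacency. Send rows to new rows other than $i_q$, and columns to new columns that are not adjacent to $i_q$. All images lie in $B^-$. This partial isomorphism extends to an automorphism of $B^*$. It induces an automorphism of $J[B^*]$ that fixes $\mathbf a$ and moves the witnesses into $J[B^-]$, as required.

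In particular, the plan gives the same answer on $J[B^*]$ and $J[B^-]$. But $\phi$ distinguishes these structures, a contradiction. ∎
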